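# Bagged Signed Increments for Differential Entropy Estimation with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of differential entropy by an algorithm that reads $n$ independent observations once and retains $M$ bits. The tradeoff between memory and accuracy is known for finite alphabets, but has remained open for densities. We propose an algorithm called *bagged signed increments for entropy estimation* (*BSIEE*) and determine this tradeoff. Over Lipschitz balls of any smoothness $s>0$ in any dimension $d$, the minimax risk has the exact order $(n\log\min\{M,n\})^{-s/(s+d)}+n^{-1/2}$ for every $M\ge\log^6n$. Even a constant number of machine words attains the unrestricted rate up to logarithmic factors. Densities bounded away from zero behave differently. For them, polylogarithmic memory changes the classical rate $n^{-4s/(4s+d)}+n^{-1/2}$ to $n^{-2s/(2s+d)}+n^{-1/2}$, up to logarithmic factors.

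**Keywords:** differential entropy, streaming algorithms, memory–sample tradeoffs, bagging, minimax rates, learning theory

## 1 Introduction

The differential entropy $H(f)=-\int f\log f$ is the smallest logarithmic loss that a density model can attain on data drawn from $f$. Its estimation underlies that of mutual information and has a long history in statistics and machine learning; see Beirlant et al. (1997) for a survey.

The estimators with known optimality properties fall into three groups. The first corrects a plug-in estimate by Taylor expansion. For $s$-smooth densities bounded away from zero, this gives the minimax rate $n^{-4s/(4s+d)}+n^{-1/2}$ (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). The second uses nearest neighbor distances (Berrett et al., 2019). For $s\le2$, this approach is nearly minimax even when the density vanishes (Jiao et al., 2018). The third uses polynomial approximation. With it, Han et al. (2020) obtained the exact rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls with $s\le2$, and left $s>2$ open. All three groups store the sample or a density estimate of polynomial size.

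Limited memory has been studied for alphabets of finite size $k$. Acharya et al. (2019) estimated entropy to accuracy $\varepsilon$ with a constant number of words and about $k/\varepsilon^3$ samples. Aliakbarpour et al. (2022) reduced this to about $k/\varepsilon^2$ and conjectured optimality. With unlimited memory, the corresponding term is only $k/(\varepsilon\log k)$ (Jiao et al., 2015; Wu and Yang, 2016). A recent preprint (arXiv:2612.32352) determines the discrete tradeoff up to constants. These results do not settle the problem for densities. For $s\le1$, binning into $k\asymp\varepsilon^{-d/s}$ cells gives a constant-space algorithm with about $\varepsilon^{-2-d/s}$ samples, whereas about $\varepsilon^{-1-d/s}$ suffice with unlimited memory. The question is whether this polynomial gap is real.

In this paper, we show that it is not, by means of *bagged signed increments for entropy estimation* (*BSIEE*). The algorithm writes the entropy as a sum of increments between successive resolutions. It measures each increment on a few random cells at a time and averages over disjoint bags of data. Within a cell, it fits a density through tests that carry signed weights. These weights reduce the bias, and additional memory absorbs the variance that they create.

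Our contributions are the following.

*(i)* We determine the minimax risk over Lipschitz balls, up to constants, for every smoothness, every dimension and every $M\ge\log^6n$.

*(ii)* We show that $O(\log n)$ bits attain the unrestricted rate up to logarithmic factors.

*(iii)* For densities bounded away from zero, we determine the optimal exponent under polylogarithmic memory. The smoothness threshold for the parametric rate moves from $d/4$ to $d/2$.

Section 2 constructs BSIEE, and Section 3 states the main results. Section 4 gives the error and complexity analysis. Section 5 contains the remaining proofs, and Section 6 concludes.

## 2 Methodology

Section 2.1 fixes the model. Section 2.2 describes the fit within one cell, and Section 2.3 combines such fits.

### 2.1 Preliminaries

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on $[0,1]^d$. An *$M$-bit estimator* has states $Z_0,\ldots,Z_n$ in a set of size at most $2^M$. The initial state may be random. The state $Z_t$ is a measurable function of $t$, $Z_{t-1}$, $X_t$ and fresh randomness, and the output $\widehat H$ is a function of $Z_n$. For a class $\mathcal H$ of densities, let
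$$\mathcal R_{n,M}(\mathcal H):=\inf_{M\text{-bit }\widehat H}\ \sup_{f\in\mathcal H}\big(\mathbb E(\widehat H-H(f))^2\big)^{1/2}.$$

Fix $s>0$ and $2\le p<\infty$, and put $r:=\lceil s\rceil$. We consider two classes.

- $\mathcal F$ is the Lipschitz ball of Han et al. (2020). It consists of the densities supported in $[0,1]^d$ with $\|f\|_p+\sup_{t>0}t^{-s}\omega_r(f,t)_p\le L$, where $\omega_r(\cdot,t)_p$ is the $r$-th modulus of smoothness in $L_p(\mathbb R^d)$.
- $\mathcal F_+$ consists of the densities on $[0,1]^d$ with $f\ge1/2$ whose derivatives up to order $r-1$ are bounded by $L$, those of order $r-1$ being $(s-r+1)$-Hölder with constant $L$.

We set $\sigma:=s$ for $\mathcal F$ and $\sigma:=2s$ for $\mathcal F_+$. In both classes $\|f\|_2\le L$, so $H(f)\in[-2\log L,0]$. Throughout, $L$ exceeds a constant $L_0(s,p,d)$ and $n$ is sufficiently large. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $s,p,d,L$.

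Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. On a cube $Q$, define
$$h(q,q'):=\|\sqrt q-\sqrt{q'}\|_{L_2(Q)},\qquad \Phi_Q(q):=\int_Q(f\log q-q).$$
Then $\sum_{Q\in\mathcal D_j}\Phi_Q(f)=-H(f)-1$. The inequality $\log x\le x-1$ gives
$$0\le\Phi_Q(f)-\Phi_Q(q)\le\int_Q\frac{(f-q)^2}{q}.\tag{1}$$

A *bag of size $m>0$* consists of the next $\mathrm{Poisson}(m)$ unread observations. Successive bags are therefore independent Poisson processes. For a bounded function $\phi$, round each value $\phi(X)$ in the bag randomly and without bias to an adjacent point of $n^{-2}\mathbb Z$. Let $\Sigma(\phi)$ be the sum of the rounded values divided by $m$. Then
$$\mathbb E\Sigma(\phi)=\int\phi f,\qquad \operatorname{Var}\Sigma(\phi)\le\frac1m\Big(\int\phi^2f+n^{-4}\Big).\tag{2}$$
Functions with disjoint supports give independent statistics, even on the same bag.

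The algorithm has an integer parameter $1\le\ell\le\log n$. Put
$$\rho_j:=2^{-j(\sigma+d)/2},\qquad m_j:=\frac1{\ell\rho_j^2},\qquad J:=\max\{j:m_j\le c_0n\},$$
where $c_0\le1$ is a small constant. Thus $J\asymp\log n$, and $\rho_j\ge1/n$ for $j\le J$.

### 2.2 Signed Tests for Local Density Estimation

Fix $Q\in\mathcal D_j$ with $j\le J$, and write $\rho:=\rho_j$ and $R_i:=2^i\rho$. Let $\mathcal P$ be the space of polynomials of degree at most $2r$ in each variable, and let $D:=\dim\mathcal P$. Our local model is
$$\mathcal G_Q:=\{\sqrt u:\ u\in\mathcal P,\ n^{-2}\le u\le n^2\text{ on }Q\}.$$
Its members are positive, and they can approximate a smooth density near its zeros. We write $\mathcal B(g,R)$ for the closed ball in $(\mathcal G_Q,h)$.

An ordinary test at Hellinger distance $R$ needs about $R^{-2}$ observations. The next lemma lets us use about $R^{-2}/T$ observations, in exchange for a signed weight of size $e^{O(T)}$.

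**Lemma 1.** *For every integer $T\ge1$ there is a measurable function $\Pi_T:\mathbb R^T\to[-3^T,3^T]$ with the following property. For i.i.d. copies $Y_1,\ldots,Y_T$ of any real random variable $Y$, the number $\pi:=\mathbb E\Pi_T(Y_1,\ldots,Y_T)$ lies in $[0,1]$. If moreover $\mathbb EY^2\le1/400$, then*
$$T|\mathbb EY|\le1/20\ \Longrightarrow\ \pi\ge3/4,\qquad T|\mathbb EY|\ge3\ \Longrightarrow\ \pi\le1/4.$$

**The tests.** Let $g,g'\in\mathcal G_Q$ satisfy $R_i/4\le h(g,g')\le2R_i$. Define
$$\psi:=\mathbf 1_Q\frac{g'-g}{g'+g},\qquad V:=\Sigma(\psi)-\int_Q\psi g.$$
The step-$i$ test of $g$ against $g'$ returns a verdict and a weight.

- *Ordinary test, used when $2^i>\ell$.* Compute $V$ on a bag of size $10^6R_i^{-2}$. Accept if $V\le R_i^2/30$. The weight is $1$.
- *Signed test, used when $2^i\le\ell$.* Take $T:=12000\lceil\ell2^{-i}\rceil$ bags of size $m:=(\ell\rho)^{-2}$. Compute $Y:=\sqrt m\,V/(200R_i)$ on each, and evaluate $\Pi_T$. According to a fair coin, either accept with weight $2\Pi_T$ or reject with weight $2(1-\Pi_T)$.

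Let $\eta:=10^{-5}$, $N_0:=(6/\eta)^{4D}$ and $I:=\lceil2\log_2n\rceil$, and let $C_1$ be a large integer constant.

> **Algorithm 1: Signed local fit on $Q$**
>
> 1. Set $g_I:=1$.
> 2. For $i=I,\ldots,1$:
>    - Take a fixed maximal subset $\mathcal N$ of $\mathcal B(g_i,R_i)$ with pairwise distances greater than $\eta R_i$.
>    - For each ordered pair $(g,g')$ in $\mathcal N$ with $h(g,g')\ge R_i/4$, run the step-$i$ test $C_1i$ times on fresh bags and record the majority verdict.
>    - Let $g_{i-1}$ be the first $g\in\mathcal N$ accepted against every such $g'$. If there is none, set $g_{i-1}:=g_i$.
> 3. Let $\bar u$ be the centroid of the convex hull of $\{g^2:g\in\mathcal B(g_0,\rho)\}\subset\mathcal P$.
>
> **Output:** $\widehat q_Q:=\sqrt{\bar u}$ and the product $W_Q$ of all the weights.

Lemma 3 below shows that $|\mathcal N|\le N_0$. Each step reserves bags for $N_0^2$ pairs and discards those it does not need. Hence all cubes of one level follow the same deterministic schedule of bags.

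### 2.3 Bagged Signed Increments for Entropy Estimation

The second parameter is a level $0\le j_0<J$. We call the $S:=2^{j_0d}$ cubes of $\mathcal D_{j_0}$ *strata*. The strata are processed in parallel on common bags, with independent coins. Different rounds use disjoint bags.

In a *base round*, we run Algorithm 1 on every stratum $Q$ and discard the weights. On a new bag of size $m_{j_0}$, we compute the value
$$\sum_{Q\in\mathcal D_{j_0}}\Big(\Sigma(\mathbf 1_Q\log\widehat q_Q)-\int_Q\widehat q_Q\Big).$$

In a *level-$j$ round*, where $j_0\le j<J$, each stratum draws one of its subcubes $Q\in\mathcal D_j$ uniformly. It runs Algorithm 1 on $Q$ and then on each of the $2^d$ children of $Q$. Let $q'$ be the fit on $Q$, and let $q$ be the function assembled from the fits on the children. Let $W$ be the product of their $2^d+1$ weights, with $W_Q$ omitted when $j=j_0$. On a new bag of size $m_j$, compute the *signed increment*
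$$\xi_Q:=W\Big(\Sigma\big(\mathbf 1_Q\log(q/q')\big)-\int_Q(q-q')\Big).$$
The value of the round is $2^{(j-j_0)d}\sum\xi_Q$, where the sum runs over the $S$ selected cubes.

> **Algorithm 2: BSIEE**
>
> 1. Average the values of $\lceil c_0n/m_{j_0}\rceil$ base rounds.
> 2. For each $j_0\le j<J$, average the values of $B_j:=\lceil c_0n/(Jm_j)\rceil$ level-$j$ rounds.
> 3. Let $\widehat\Phi$ be the sum of these averages.
>
> **Output:** $-1-\widehat\Phi$, clipped to $[-2\log L,0]$. If more than $n$ observations are requested, output $0$.

## 3 Theoretical Results

We treat the two classes in turn and then compare the results with earlier work.

### 3.1 Convergence Rates over Lipschitz Balls

**Theorem 1.** *Let $s>0$, $d\ge1$ and $2\le p<\infty$. For every $M\ge\log^6n$,*
$$\mathcal R_{n,M}(\mathcal F)\asymp\big(n\log\min\{M,n\}\big)^{-s/(s+d)}+n^{-1/2}.$$
*The upper bound is attained by BSIEE, and the lower bound holds for all $M\ge\log n$. Moreover, for a sufficiently large constant $C$ and all $M\ge C\log n$,*
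$$\mathcal R_{n,M}(\mathcal F)\lesssim\big(n^{-s/(s+d)}+n^{-1/2}\big)\log^2n.$$

For $s\ge d$, polylogarithmic memory thus gives the parametric rate with no logarithmic loss. For $s<d$, the effective sample size is $n\log M$, and the unrestricted rate is attained exactly when $M=n^{\Omega(1)}$. Marginals of a density in $\mathcal F$ satisfy the same smoothness bound, so three copies of BSIEE also estimate mutual information at the stated rate.

### 3.2 Convergence Rates for Densities Bounded Away from Zero

**Theorem 2.** *Let $s>0$ and $d\ge1$. For $\log^6n\le M\le n$,*
$$(nM)^{-2s/(2s+d)}+n^{-1/2}\ \lesssim\ \mathcal R_{n,M}(\mathcal F_+)\ \lesssim\ (n\log M)^{-2s/(2s+d)}+n^{-1/2}.$$

The bounds agree up to logarithmic factors when $M$ is polylogarithmic. For $d/4\le s<d/2$, the parametric rate is attainable with unlimited memory, but Theorem 2 shows that it requires $M\gtrsim n^{(d-2s)/(4s)}$.

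### 3.3 Comments and Discussions

The closest result for densities is Theorem 1 of Han et al. (2020). With unlimited memory, it gives the lower bound $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over $\mathcal F$ for all $s>0$, and a matching upper bound for $s\le2$. Their restriction comes from the need for a nonnegative kernel, which the model $\mathcal G_Q$ avoids. Theorem 1 gives the dependence on memory and includes $s>2$.

For finite alphabets, arXiv:2612.32352 finds that memory helps little at fixed accuracy and much more at high accuracy. Only the first kind of behavior appears in Theorem 1, because smoothness makes the increments at fine resolutions small.

Several ingredients have precedents. Telescoping over resolutions is the multilevel Monte Carlo method (Giles, 2008). Cai et al. (2025) average exactly centered statistics over disjoint bags, fitting on one subsample and evaluating on another. Estimation by Hellinger tests goes back to Le Cam (1973) and Birgé (1983). The operator behind Lemma 1 is that of the quantum mean estimator of Kothari and O'Donnell (2023); see also Belovs (2019). We turn it into a classical statistic through the polynomial method (Beals et al., 2001) and sampling with signed weights (Pashayan et al., 2015). The lower bound in Theorem 1 uses moment matching under an $L_p$ constraint, as in Han et al. (2020). The lower bound in Theorem 2 is a continuous counterpart of the streaming bound for uniformity testing of Diakonikolas et al. (2019).

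Our results concern samples and retained bits. Computation within an update is not charged, the constants are large, and BSIEE uses the value of $s$.

## 4 Error and Complexity Analysis

Sections 4.1 and 4.2 state the building blocks of the upper and lower bounds. Section 4.3 counts observations and bits.

### 4.1 Error Analysis for BSIEE

Let $f$ belong to $\mathcal F$ or $\mathcal F_+$. For $Q\in\mathcal D_j$, define
$$\alpha_Q^2:=\rho_j^2+\min_{q\in\mathcal G_Q}\int_Q\frac{(f-q)^2}q.$$

**Proposition 1 (Approximation).** *For every $j\le J$, we have $\sum_{Q\in\mathcal D_j}\alpha_Q^4\lesssim2^{jd}\rho_j^4$.*

**Proposition 2 (Local fit).** *For $Q\in\mathcal D_j$ with $j\le J$, Algorithm 1 has the following properties.*

*(a) Its bags have total size $O(m_j)$, and its signed tests use $O(\ell)$ bags. Moreover, $\mathbb EW_Q=1$ and $|W_Q|\le e^{C\ell}$.*

*(b) $0\le\Phi_Q(f)-\mathbb E[W_Q\Phi_Q(\widehat q_Q)]\lesssim\alpha_Q^4/\rho_j^2$.*

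*(c) $\mathbb E\,h^4(f,\widehat q_Q)\lesssim\ell^4\alpha_Q^4$.*

In a typical cell $\alpha_Q\asymp\rho_j$, so $O(m_j)$ observations give bias $O(1/(\ell m_j))$. This is the source of the logarithmic gain.

**Proposition 3 (Risk).** *For a constant $C_2$, BSIEE satisfies*
$$\mathbb E(\widehat H-H(f))^2\lesssim\Big(1+\frac{e^{C_2\ell}\log^4n}{S}\Big)\Big((n\ell)^{-2\sigma/(\sigma+d)}+\frac1n\Big).$$

### 4.2 Error Analysis for Arbitrary Estimators

Let $Q_1,\ldots,Q_K$ be disjoint cubes, let $\lambda\ge0$ be integrable, and let $\phi_i$ be a bounded function supported on $Q_i$. Suppose that the pairs $(\lambda,\phi_i)$ restricted to $Q_i$ are translates of one another. For $\mathbf z\in\mathbb R^K$, put
$$\lambda_{\mathbf z}:=\lambda\Big(1+\sum_iz_i\phi_i\Big),\qquad f_{\mathbf z}:=\lambda_{\mathbf z}\Big/\int\lambda_{\mathbf z},\qquad v:=\int\lambda\phi_1^2.$$
Let $\mu_\theta=\mu_0+\theta\nu$, $\theta\in[0,1]$, be finitely supported probability measures on $\mathbb R$ with $\int z\,d\nu=0$ and $\mu_\theta(\{0\})\ge\beta>0$. Assume that $\lambda_{\mathbf z}\ge0$ and $\int\lambda_{\mathbf z}\ge2n$ on the supports of the product measures $\mu_\theta^K$.

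Let points arrive during the time interval $[0,1]$ as a Poisson process with spatial intensity $\lambda_{\mathbf z}$. The likelihood ratio of $z_i=z$ to $z_i=0$ at time $t$ is
$$\mathcal L_{i,t}^z:=e^{-tz\int\lambda\phi_i}\prod_{X\text{ arrived by time }t}(1+z\phi_i(X)).$$
With $\kappa:=2+\log K$ and the expectation taken under $z_1=0$, define
$$A_{i,t}:=\int z\mathcal L_{i,t}^z\,d\nu(z),\qquad b:=\sup_{t\le1}\big(\mathbb E|A_{1,t}|^\kappa\big)^{1/\kappa}.$$

**Proposition 4.** *Let $M\ge\log n$, let $H_0\ne H_1$ be real numbers, and put $\Delta:=|H_1-H_0|$. For $\theta=0,1$, suppose that $f_{\mathbf z}\in\mathcal H$ and $|H(f_{\mathbf z})-H_\theta|\le\Delta/8$ with $\mu_\theta^K$-probability at least $0.9$. There is an absolute constant $c_1>0$ such that*
$$b\sqrt{vM}\le c_1\beta\quad\Longrightarrow\quad\mathcal R_{n,M}(\mathcal H)\ge\Delta/16.$$

The number $K$ of cells enters the last condition only through $\kappa$. For this reason it will suffice to match $O(\log M)$ moments.

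### 4.3 Complexity Analysis

**Observations.** By Proposition 2(a), a level-$j$ round has total bag size at most $Cm_j$, and a base round at most $Cm_{j_0}$, with $C$ independent of $c_0$. Also $\sum_{j\le J}m_j\le2c_0n$. Hence all the bags together have size at most $n/2$ when $c_0$ is small. The probability of requesting more than $n$ observations is at most $e^{-cn}$.

**Memory.** Each stratum retains its current cube and, for each of its $2^d+1$ fits:

- the choice made at each step, which takes $O(I)$ bits in total;
- the vote counters of the current step and one running sum;
- the $O(\ell)$ bag statistics and coins of the signed tests.

These data determine the fits and the weights exactly. Each unnormalized statistic is a multiple of $n^{-2}$ of size $O(n\log n)$, so it takes $O(\log n)$ bits.

There are also $O(1)$ global counters and an accumulator for $\widehat\Phi$. The accumulator receives at most $n^2$ terms, each of polynomial size because $\ell\le\log n$. Rounding each term to $n^{-3}\mathbb Z$ changes the output by at most $1/n$. Therefore BSIEE is an $M$-bit estimator whenever
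$$M\ge C_3S\ell\log n\tag{3}$$
for a suitable constant $C_3\ge1$.

## 5 Proofs

We first analyze the tests and the local model. We then prove the propositions, and finally the theorems.

### 5.1 Proofs Related to Section 2.2

**Proof of Lemma 1.** Work in the complex $L_2$ space of the law of $Y$. Let $E$ be the orthogonal projection onto constants, and let $\zeta$ denote multiplication by $\zeta(Y):=(1-\mathrm iY)/(1+\mathrm iY)$. The operator $U:=(2E-\mathrm{Id})\zeta$ is unitary. Put
$$\bar U:=\frac1T\sum_{t=0}^{T-1}U^t,\qquad \pi:=\|\bar U1\|^2=\frac1{T^2}\sum_{t,t'=0}^{T-1}\operatorname{Re}\langle U^{|t-t'|}1,1\rangle\in[0,1].$$

Expand each factor $2E-\mathrm{Id}$. This writes $\langle U^t1,1\rangle$ as a linear combination of products $\prod_{k\le k'}\mathbb E\zeta(Y)^{a_k}$ with $k'\le t$. The coefficients do not depend on the law of $Y$, and their absolute values sum to at most $3^t$. Replacing each product by $\prod_{k\le k'}\zeta(Y_k)^{a_k}$ defines $\Pi_T$. It satisfies $|\Pi_T|\le3^T$ and $\mathbb E\Pi_T=\pi$.

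Now assume $\|Y\|\le1/20$, and let $w:=1+\mathrm iY$. A direct computation gives
$$Uw=w-2\mathrm i\,\mathbb EY.$$
Thus $\|U^tw-w\|\le2t|\mathbb EY|$ and $\|\bar Uw-w\|\le T|\mathbb EY|$. It follows that
$$\sqrt\pi\ge\|\bar Uw\|-\|Y\|\ge1-T|\mathbb EY|-1/20,$$
which proves the first implication. We also have $2\mathrm i(\mathbb EY)\bar U1=(w-U^Tw)/T$. Hence $\sqrt\pi\le\|w\|/(T|\mathbb EY|)$, which proves the second. ∎

Given the past, a signed test satisfies
$$\mathbb E[\text{weight}\cdot\mathbf 1\{\text{accept}\}]=\pi,\qquad \mathbb E[\text{weight}\cdot\mathbf 1\{\text{reject}\}]=1-\pi.$$
Let $\mathrm P^*$ be the law of Algorithm 1 when each signed test is replaced by a coin that accepts with probability $\pi$. This is a probability measure because $\pi\in[0,1]$ for every law of $Y$. The next test and the final fit depend only on the verdicts. Induction over the tests therefore gives, for every function $F$,
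$$\mathbb E[W_QF(\widehat q_Q)]=\mathbb E^*F(\widehat q_Q).\tag{4}$$

**Lemma 2.** *Under $\mathrm P^*$, the step-$i$ test accepts with probability at least $3/4$ if $h(f,g)\le2\eta R_i$. It rejects with probability at least $3/4$ if $h(f,g')\le2\eta R_i$.*

**Proof.** Write $R:=R_i$. The quantity $\int_Q\psi(g'-g)=\int_Q\psi^2(g+g')$ lies between $h^2(g,g')$ and $2h^2(g,g')$, and hence in $[R^2/16,8R^2]$.

Let $g^\circ\in\{g,g'\}$ be within $2\eta R$ of $f$. Since $|\psi|\le1$, both $\|\psi\sqrt{g^\circ}\|_2$ and $\|\psi\sqrt f\|_2$ are at most $3R$. By Cauchy–Schwarz, $|\int_Q\psi(f-g^\circ)|\le12\eta R^2$. Thus (2) gives $\operatorname{Var}V\le10R^2/m$ on a bag of size $m$, and
$$|\mathbb EV|\le12\eta R^2\ \text{ if }g^\circ=g,\qquad R^2/20\le\mathbb EV\le9R^2\ \text{ if }g^\circ=g'.$$

For the ordinary test, the threshold is at least $R^2/60$ from $\mathbb EV$ in both cases, and Chebyshev's inequality applies.

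For the signed test, $\sqrt mR=2^i/\ell\le1$, so $\mathbb EY^2\le91/200^2\le1/400$. Also $12000\le T\sqrt mR\le24000$. Hence $T|\mathbb EY|\le1440\eta\le1/20$ in the first case, and $T\,\mathbb EY\ge3$ in the second. Lemma 1 completes the proof. ∎

**Lemma 3.** *In Algorithm 1, $|\mathcal N|\le N_0$. The output belongs to $\mathcal G_Q$ and satisfies $h(\widehat q_Q,g_0)\le\sqrt{D+1}\,\rho$. Moreover, for every $q\in\mathcal G_Q$,*
$$q\le\sqrt{D+1}\,\max\{1,h^2(q,g_0)/\rho^2\}\,\widehat q_Q\quad\text{on }Q.\tag{5}$$

**Proof.** For $x,y\ge0$ and $t\in[0,1]$, Minkowski's inequality in $L_4$ gives $|((1-t)x^4+ty^4)^{1/4}-x|\le t^{1/4}|y-x|$. Hence, for $g,q\in\mathcal G_Q$,
$$h\Big(\sqrt{(1-t)g^2+tq^2},\,g\Big)\le t^{1/4}h(q,g).\tag{6}$$
Identify $g$ with $g^2\in\mathcal P$, so that $\mathcal G_Q$ becomes a convex body. By (6), every ball of positive radius has positive volume, and
$$\operatorname{vol}\mathcal B(g,\theta R)\ge\theta^{4D}\operatorname{vol}\mathcal B(g,R),\qquad0<\theta\le1.$$
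The balls $\mathcal B(g,\eta R_i/2)$, $g\in\mathcal N$, are disjoint subsets of $\mathcal B(g_i,2R_i)$. The latter is contained in each $\mathcal B(g,3R_i)$. Comparing volumes gives $|\mathcal N|\le(6/\eta)^{4D}$.

Let $\mathcal K$ be the convex hull in step 3. By Carathéodory's theorem, $\bar u$ is a convex combination of the squares of $D+1$ members of $\mathcal B(g_0,\rho)$. At each point, $\widehat q_Q$ lies between the smallest and the largest of these members. Thus $\widehat q_Q\in\mathcal G_Q$ and $h^2(\widehat q_Q,g_0)\le(D+1)\rho^2$.

The centroid of a convex body in dimension $D$ satisfies $\bar u-(u-\bar u)/D\in\mathcal K$ for every $u\in\mathcal K$ (Bonnesen and Fenchel, 1934). The members of $\mathcal K$ are nonnegative on $Q$, so $u\le(D+1)\bar u$ there. Take $t:=\min\{1,\rho^4/h^4(q,g_0)\}$. By (6), $u:=(1-t)g_0^2+tq^2$ belongs to $\mathcal K$. Hence $tq^2\le(D+1)\bar u$, which is (5). ∎

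### 5.2 Proofs Related to Section 4.1

**Proof of Proposition 1.** First let $f\in\mathcal F$. We use the Whitney estimate: there is a piecewise polynomial on $\mathcal D_j$, of degree less than $r$ in each variable, within $C\omega_r(f,2^{-j})_p$ of $f$ in $L_p([0,1]^d)$ (DeVore and Popov, 1988). Let $u_Q$ be the $L_2(Q)$ projection of $f$ onto such polynomials, and put
$$\tau_Q:=2^{-js}+|Q|^{-1/2}\|f-u_Q\|_{L_2(Q)},\qquad q:=\sqrt{u_Q^2+\tau_Q^2}.$$
Since $p\ge2$, we have $\sum_Q|Q|\tau_Q^2\lesssim2^{-2js}$. Equivalence of norms on polynomials gives
$$1/n\le2^{-Js}\le q\le C2^{Jd/2}\le n,$$
so $q\in\mathcal G_Q$. Since $f\ge0$, we also have $|f-q|\le|f-u_Q|+\tau_Q$. Together with $q\ge\tau_Q$, this gives $\int_Q(f-q)^2/q\le4|Q|\tau_Q$. Therefore $\alpha_Q^2\le5|Q|\tau_Q$ and
$$\sum_Q\alpha_Q^4\lesssim2^{-j(2s+d)}=2^{jd}\rho_j^4.$$

For $f\in\mathcal F_+$, let $u_Q$ be a Taylor polynomial and take $\tau_Q:=C2^{-js}\ge\sup_Q|f-u_Q|$. The same $q$ satisfies $|f-q|\le2\tau_Q$ and $q\ge f/\sqrt2\ge1/3$. Hence $q\in\mathcal G_Q$ and $\alpha_Q^2\lesssim2^{-j(2s+d)}=\rho_j^2$. ∎

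**Proof of Proposition 2.** (a) The signed tests use at most $C\sum_ii\ell2^{-i}\lesssim\ell$ bags, each of size $m_j/\ell$. The ordinary tests have total size at most $C\rho^{-2}\sum_{2^i>\ell}i4^{-i}\lesssim m_j$. A signed test with $T$ bags has a weight of absolute value at most $8^T$, so $|W_Q|\le e^{C\ell}$. Taking $F=1$ in (4) gives $\mathbb EW_Q=1$.

(b) Write $\alpha:=\alpha_Q\ge\rho$, and let $q^*$ attain the minimum in its definition. Then $h(f,q^*)\le\alpha$. Initially $h(g_I,q^*)\le\sqrt n\le R_I$.

Suppose that $\eta R_i\ge\alpha$ and $h(g_i,q^*)\le R_i$. Some $g^\circ\in\mathcal N$ is within $\eta R_i$ of $q^*$, and hence within $2\eta R_i$ of $f$. By Lemma 2 and Hoeffding's inequality, all majority verdicts involving $g^\circ$ are correct, except with $\mathrm P^*$-probability $N_0^2e^{-C_1i/8}$. We choose $C_1$ so that this is at most $32^{-i}$. When the verdicts are correct, $g^\circ$ passes and every candidate at distance at least $R_i/4$ from it fails. Consequently,
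$$h(g_{i-1},q^*)\le(1/4+\eta)R_i\le R_{i-1}.$$

Whatever the verdicts, step $i$ moves the fit by at most $R_i$, so $h(g_0,g_i)\le2R_i$. A union bound over the steps above $i$ gives
$$\mathrm P^*\big(h(g_0,q^*)>3R_i\big)\le32^{-i}\quad\text{whenever }\eta R_i\ge\alpha.\tag{7}$$
Put $R_*:=\alpha+h(g_0,q^*)$. Since $\sum_iR_i^432^{-i}\lesssim\rho^4$, summing (7) yields $\mathbb E^*R_*^4\lesssim\alpha^4$.

By Lemma 3, $q^*/\widehat q_Q\lesssim R_*^2/\rho^2$ and $h(q^*,\widehat q_Q)\lesssim R_*$. Therefore
$$\int_Q\frac{(f-\widehat q_Q)^2}{\widehat q_Q}\le2\alpha^2\sup_Q\frac{q^*}{\widehat q_Q}+2h^2(q^*,\widehat q_Q)\sup_Q\Big(1+\sqrt{q^*/\widehat q_Q}\Big)^2\lesssim\frac{R_*^4}{\rho^2}.$$
Now (1) and (4) prove (b).

(c) The steps with $2^i>\ell$ have the same law under $\mathrm P$ and $\mathrm P^*$. Hence (7) holds under $\mathrm P$ if, in addition, $2^i\ge\ell$. This gives $\mathbb ER_*^4\lesssim\alpha^4+\ell^4\rho^4$. Finally, $h(f,\widehat q_Q)\lesssim R_*$. ∎

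**Lemma 4.** *Let $q,q'$ take values in $[1/n,n]$ on $Q$, and put $\bar h^2:=h^2(f,q)+h^2(f,q')$. Then*
$$\int_Qf\log^2(q/q')\lesssim\bar h^2\log^2n,\qquad|\Phi_Q(q)-\Phi_Q(q')|\lesssim\bar h^2\log n.$$

**Proof.** Let $x:=|\log(q/q')|\le2\log n$. The inequality $x\le(2+x)(1-e^{-x/2})$ gives
$$x\sqrt{\max\{q,q'\}}\lesssim|\sqrt q-\sqrt{q'}|\log n.$$
Also $x\sqrt f\le x\sqrt q+2|\sqrt f-\sqrt q|\log n$. These two bounds prove the first claim.

The logarithmic mean $\tilde q$ of $q$ and $q'$ lies between them, so $h(f,\tilde q)\le\bar h$. Moreover,
$$\Phi_Q(q)-\Phi_Q(q')=\int_Q(\sqrt f-\sqrt{\tilde q})(\sqrt f+\sqrt{\tilde q})\log(q/q').$$
Cauchy–Schwarz and the same two bounds prove the second claim. ∎

**Proof of Proposition 3.** Clipping does not increase the error. By Section 4.3, we may therefore work with an infinite stream and an exact accumulator.

*Bias.* Define $\Phi_{j_0}:=\sum_{Q\in\mathcal D_{j_0}}\mathbb E\Phi_Q(\widehat q_Q)$ and, for $j>j_0$,
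$$\Phi_j:=\sum_{Q\in\mathcal D_j}\mathbb E[W_Q\Phi_Q(\widehat q_Q)].$$
A base round has mean $\Phi_{j_0}$. The fits within an increment are independent and their weights have mean one, so a level-$j$ round has mean $\Phi_{j+1}-\Phi_j$. Hence $\mathbb E\widehat\Phi=\Phi_J$. Propositions 1 and 2(b) give
$$|\Phi_J+H(f)+1|\lesssim2^{Jd}\rho_J^2=2^{-J\sigma}\asymp(n\ell)^{-\sigma/(\sigma+d)}.$$

*Variance of the increments.* Let $\Gamma:=e^{C_2\ell}\log^2n$, with $C_2$ large. Condition on the fits and apply (2) and Lemma 4. Then use Proposition 2(a), Proposition 2(c) and $1/m_j\le\ell\alpha_Q^2$. This yields
$$\mathbb E\xi_Q^2\lesssim\Gamma\Big(\alpha_Q^4+\sum_{Q'\text{ child of }Q}\alpha_{Q'}^4\Big).$$
The strata are independent. By Proposition 1, a level-$j$ round thus has variance at most
$$2^{(j-j_0)d}\sum_{Q\in\mathcal D_j}\mathbb E\xi_Q^2\lesssim\frac\Gamma S\,2^{-2j\sigma}.$$
We have $2^{j(d-\sigma)}\le1+2^{J(d-\sigma)}\le1+n\ell2^{-2J\sigma}$. Dividing by $B_j$ and summing over the levels, we obtain a total variance of order at most
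$$\frac{\Gamma J}{Sn\ell}\sum_{j<J}2^{j(d-\sigma)}\le\frac{\Gamma J^2}S\Big(\frac1n+2^{-2J\sigma}\Big).\tag{8}$$

*Variance of the base rounds.* Let $\bar f$ be $f$ clipped to $[1/n,n]$. Then $h(f,\bar f)\le h(f,\widehat q_Q)$ and $|\log\bar f|\le|\log f|$. By (2) and Lemma 4, the term of stratum $Q$ has variance at most
$$\mathbb E\big(\Phi_Q(\widehat q_Q)-\Phi_Q(\bar f)\big)^2+\frac{\mathbb E\int_Qf\log^2\widehat q_Q+n^{-4}}{m_{j_0}}\lesssim\Gamma\alpha_Q^4+\frac1{m_{j_0}}\int_Qf\log^2f.$$
Since $\int f\log^2f\lesssim1+\|f\|_2^2$, a base round has variance $O(\Gamma2^{-2j_0\sigma}/S+1/m_{j_0})$. After averaging, the first part is covered by (8), and the second is $O(1/n)$. Adding the squared bias completes the proof. ∎

### 5.3 Proofs Related to Section 4.2

**Proof of Proposition 4.** Suppose that an $M$-bit estimator has risk at most $\Delta/16$. Feed it the first $n$ points of the Poisson process, and let $Z_t$ now denote its state at time $t$ together with a counter of the points read. Given $\mathbf z$, this is a Markov chain with at most $2^M(n+1)=e^{O(M)}$ states.

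Let $\chi$ indicate that $n$ points have been read and the output is closer to $H_1$ than to $H_0$. Put $F(\mathbf z):=\mathbb E_{\mathbf z}\chi$. At least $n$ points arrive with probability $1-o(1)$, and their locations are i.i.d. with density $f_{\mathbf z}$. Chebyshev's inequality therefore gives
$$\int F\,d\mu_1^K-\int F\,d\mu_0^K\ge1-2\big(0.1+1/36+o(1)\big)\ge\frac12.\tag{9}$$
On the other hand, the product rule gives
$$\frac d{d\theta}\int F\,d\mu_\theta^K=\frac{\int\Xi\,d\mu_\theta^K}{\mu_\theta(\{0\})},\qquad\Xi(\mathbf z):=\sum_{i:z_i=0}\int F(\mathbf z+ze_i)\,d\nu(z),\tag{10}$$
where $e_i$ is the $i$-th unit vector. We bound $\Xi$ for a fixed $\mathbf z$. All sums below run over $\{i:z_i=0\}$.

Let $G_{i,t}:=\int\mathcal L_{i,t}^z\,d\nu(z)$. By change of measure, $\Xi=\sum_i\mathbb E[\chi G_{i,1}]$. Each $G_{i,t}$ is a square-integrable martingale that starts at $\int d\nu=0$. It jumps by $A_{i,t-}\phi_i(x)$ when a point arrives at $x$.

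By the Markov property, the conditional expectation of $\chi$ given the past up to time $t$ is a function of $(t,Z_t)$. This martingale has finite variation and jumps only at arrivals. Let $\gamma_t(Z,x)$ be the mean of its jump when a point $x$ arrives at time $t$ in state $Z$. The identities for quadratic variation and covariation give
$$\mathbb E\int_0^1\!\!\int\gamma_t(Z_t,x)^2\lambda_{\mathbf z}(x)\,dx\,dt\le\operatorname{Var}\chi\le1$$
and
$$\Xi=\mathbb E\int_0^1\!\!\int\gamma_t(Z_t,x)\sum_iA_{i,t}\phi_i(x)\,\lambda_{\mathbf z}(x)\,dx\,dt.$$
In the last line we may replace $A_{i,t}$ by $\mathbb E[A_{i,t}\mid Z_t]$. Since the $\phi_i$ have disjoint supports, Cauchy–Schwarz yields
$$\Xi^2\le v\sup_t\sum_i\mathbb E\big(\mathbb E[A_{i,t}\mid Z_t]\big)^2.\tag{11}$$

For fixed $t$, the variables $A_{i,t}$ are independent and have mean $\int z\,d\nu=0$. Write $A_{i,t}=A_i'+A_i''$ with $A_i':=A_{i,t}\mathbf 1\{|A_{i,t}|\le eb\}$. Then $\mathbb E(A_i'')^2\le b^2e^{2-\kappa}=b^2/K$. Denote mutual information by $\mathrm I$. Pinsker's inequality and independence give
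$$\sum_i\operatorname{Var}\big(\mathbb E[A_i'\mid Z_t]\big)\le2e^2b^2\sum_i\mathrm I(A_i';Z_t)\le2e^2b^2\,\mathrm I\big((A_i')_i;Z_t\big)=O(b^2M).$$
The parts $A_i''$ contribute at most $b^2$ to the corresponding sum. By (11), $|\Xi|=O(b\sqrt{vM})$ with an absolute constant. For small $c_1$, integrating (10) contradicts (9). ∎

### 5.4 Proofs Related to Section 3

**Proof of the upper bounds in Theorems 1 and 2.** We may replace $M$ by $\min\{M,n^{d/(2\sigma+2d)}\}$, which changes $\log\min\{M,n\}$ by at most a constant factor. Take $\ell:=\lceil c\log M\rceil$, with $c$ so small that $\ell\le\log n$ and $\ell e^{C_2\ell}\lesssim M^{1/6}$. Let $S$ be the largest power of $2^d$ that satisfies (3).

Since $S\le M<2^{Jd}$, we have $j_0<J$. Since $M^{5/6}\ge\log^5n$, we also have
$$S\gtrsim\frac{M}{\ell\log n}\gtrsim e^{C_2\ell}\log^4n.$$
Proposition 3 now gives both upper bounds. The choice $S=\ell=1$ gives the last assertion of Theorem 1. ∎

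The lower bound in Theorem 1 uses the following explicit measure.

**Lemma 5.** *For every integer $\ell\ge1$ there is a finitely supported signed measure $\nu$ on $(0,\ell^2]$ that annihilates all polynomials of degree at most $\ell$ and satisfies*
$$\int(1+y)^p\,d|\nu|\le1/2,\qquad\int y\log y\,d\nu\ge c,$$
*where $c>0$ depends only on $p$.*

**Proof.** Let $k_0:=\lceil p\rceil+2$ and
$$\mathcal Y:=\{k/(k_0+1):1\le k\le k_0\}\cup\{k^2:1\le k\le\ell\}.$$
Give $y\in\mathcal Y$ the mass $w_y:=y/\prod_{y'\in\mathcal Y\setminus\{y\}}(1-y/y')$. By partial fractions,
$$\int\frac{d\nu(y)}{t+y}=\prod_{y\in\mathcal Y}(1+t/y)^{-1}.$$
The right side is $O(t^{-\ell-k_0})$ as $t\to\infty$, so the moments of order at most $\ell$ vanish. Multiply by $t$ and integrate over $(0,\infty)$. Using the vanishing of the moments of orders zero and one, we get
$$\int y\log y\,d\nu=\int_0^\infty t\prod_y(1+t/y)^{-1}dt\ge\Big(\sum_y1/y\Big)^{-2}\ge c.$$

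Euler's product for the sine gives $\prod_{k'\ge1,\,k'\ne k}|1-k^2/k'^2|=1/2$. Omitting the factors with $k'>\ell\ge k$ only increases the product. Each node $y'<1$ satisfies $|1-k^2/y'|\ge k^2/k_0$. Hence $|w_{k^2}|\lesssim k^{2-2k_0}$.

For $y<1$, Euler's product gives $\prod_{k\le\ell}(1-y/k^2)\ge\sin(\pi\sqrt y)/(\pi\sqrt y)>0$, so $|w_y|\lesssim1$. Thus $\int(1+y)^pd|\nu|\lesssim1$, and it remains to multiply $\nu$ by a small constant. ∎

**Proof of the lower bound in Theorem 1.** The bound of Han et al. (2020) quoted in Section 3.3 covers the term $n^{-1/2}$ and the case $M>n$. Let $\log n\le M\le n$, and put
$$\ell:=\lceil3\log M\rceil,\qquad k:=\lfloor(n\ell)^{1/(s+d)}\rfloor,\qquad K:=k^d,\qquad a:=\frac K{40n\ell}\asymp(n\ell)^{-s/(s+d)}.$$

*Construction.* Take $\nu$ from Lemma 5, and let $y^*:=2\ell^2$ and $\beta:=(1+y^*)^{-p}/2$. Let $\mu_0$ consist of $|\nu|$, an atom of mass $\beta$ at $y^*$, and the remaining mass at $y=0$. The measures $\mu_\theta=\mu_0+\theta\nu$ share a common mean, and their $p$-th moments are at most $3/2$.

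Fix a $C^\infty$ density $\varphi_0$ with compact support in $(0,1/2)^d$. Split $[1/2,1]^d$ into $K$ equal cubes $Q_i$ with lower corners $x_i$, and let $\varphi_i(x):=K\varphi_0(k(x-x_i))$. Consider the intensity
$$2n\varphi_0+\sum_{i=1}^K\frac{y_i}{20\ell}\varphi_i=2n(\varphi_0+g),\qquad g:=\frac aK\sum_iy_i\varphi_i.$$
After the affine change $z_i:=y_i/y^*-1$, it has the form of Section 4.2, with $\phi_i=\mathbf 1_{Q_i}$ and $v=\ell/10$.

*Smoothness.* Let a bar denote an average over $i$. The $y_i$ are bounded by a power of $\log n$, while $K$ grows as a power of $n$. Hence $\bar y$, $\overline{y^p}$ and $\overline{y\log y}$ are within $K^{-1/3}$ of their means with probability $1-o(1)$. On this event, $\|g\|_p\lesssim a$, and the derivatives of $g$ of order $r$ have $L_p$ norm $O(ak^r)$. Therefore
$$\omega_r(g,t)_p\lesssim a\min\{1,(kt)^r\}\le ak^st^s\le t^s.$$
The constants here do not depend on $L$, so $f_{\mathbf z}=(\varphi_0+g)/(1+a\bar y)$ lies in $\mathcal F$ when $L_0$ is large.

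*Separation.* Since the components have disjoint supports,
$$H(f_{\mathbf z})=H(\varphi_0)+\log(1+a\bar y)-\frac{a\big(\overline{y\log y}+\bar y\log a\big)}{1+a\bar y}.$$
Define $H_\theta$ by replacing the averages with their means under $\mu_\theta$. On the event above, $H(f_{\mathbf z})=H_\theta+o(a)$. By Lemma 5, $|H_1-H_0|\gtrsim a$.

*Indistinguishability.* Let $N$ be the number of points in $Q_1$ by time $t$. On the support of $\nu$, the variable $x:=1+z$ lies in $(0,1/2]$, and
$$z\mathcal L_{1,t}^z=(x-1)x^Ne^{tv(1-x)}.$$
As a power series in $x$, this has coefficients with absolute sum at most $2e^{2v}$. The measure $\nu$ annihilates the terms of degree at most $\ell$. Hence $b\le e^{2v}2^{-\ell}\le e^{-\ell/3}\le1/M$, and
$$b\sqrt{vM}/\beta\lesssim\ell^{2p+1}M^{-1/2}\longrightarrow0.$$
Proposition 4 gives $\mathcal R_{n,M}(\mathcal F)\gtrsim a$. ∎

**Proof of the lower bound in Theorem 2.** Fix a nonzero $C^\infty$ function $\phi$ with $|\phi|\le1$ and compact support in $(0,1)^d$, odd about the center of the cube. The densities $1+\phi/4$ and $1+(1/4+n^{-1/2})\phi$ have squared Hellinger distance $O(1/n)$, and their entropies differ by order $n^{-1/2}$. The two-point method gives the term $n^{-1/2}$.

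For the other term, let $k:=\lceil(C_4nM)^{1/(2s+d)}\rceil$ and $K:=k^d$, where $C_4\ge6$ is a large constant. Split $[0,1]^d$ into $K$ equal cubes with lower corners $x_i$. Writing $\delta_z$ for a point mass, take
$$\lambda:=2n,\qquad\phi_i(x):=k^{-s}\phi(k(x-x_i)),\qquad\mu_0:=\delta_0,\qquad\nu:=\tfrac14(\delta_1+\delta_{-1}-2\delta_0).$$
Then $\beta=1/2$, $vM\le2/C_4$, and every $f_{\mathbf z}=1+\sum_iz_i\phi_i$ lies in $\mathcal F_+$. Each nonzero $z_i$ lowers the entropy by the same amount, of order $k^{-2s}/K$. By the law of large numbers, the separation hypothesis of Proposition 4 holds with $\Delta\asymp k^{-2s}$.

For large $n$, we have $\kappa\le3\log n\le3M$ and $\kappa k^{-s}\le1$. Hence
$$\mathbb E(\mathcal L_{1,t}^{\pm1})^\kappa=\exp\Big(t\int\lambda\big((1\pm\phi_1)^\kappa-1\mp\kappa\phi_1\big)\Big)\le e^{\kappa^2v},$$
so $b\le e^{\kappa v}\le e$. For large $C_4$, Proposition 4 applies and gives $\mathcal R_{n,M}(\mathcal F_+)\gtrsim k^{-2s}\asymp(nM)^{-2s/(2s+d)}$. ∎

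## 6 Conclusion

We have determined how memory affects differential entropy estimation over Lipschitz balls. For $\log^6n\le M\le n$, the nonparametric part of the risk is governed by the effective sample size $n\log M$, for every smoothness and dimension. For densities bounded away from zero, polylogarithmic memory has a polynomial cost whenever $s<d/2$, and we have identified its exponent. Two questions remain open: the exact logarithmic factor over Lipschitz balls when $M<\log^6n$, and the exact dependence on $M$ for densities bounded away from zero.

## References

- J. Acharya, S. Bhadane, P. Indyk, and Z. Sun. Estimating entropy of distributions in constant space. *NeurIPS*, 2019.
- M. Aliakbarpour, A. McGregor, J. Nelson, and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. *NeurIPS*, 2022.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48, 2001.
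- J. Beirlant, E. Dudewicz, L. Györfi, and E. van der Meulen. Nonparametric entropy estimation: An overview. *International Journal of Mathematical and Statistical Sciences*, 6, 1997.
- A. Belovs. Quantum algorithms for classical probability distributions. *ESA*, 2019.
- T. Berrett, R. Samworth, and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Annals of Statistics*, 47, 2019.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 1983.
- L. Birgé and P. Massart. Estimation of integral functionals of a density. *Annals of Statistics*, 23, 1995.
- T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.
- Y. Cai, H. Yang, Y. Ma, and H. Hang. Bagged regularized $k$-distances for anomaly detection. *Journal of Machine Learning Research*, 26, 2025.
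- R. DeVore and V. Popov. Interpolation of Besov spaces. *Transactions of the American Mathematical Society*, 305, 1988.
- I. Diakonikolas, T. Gouleakis, D. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.
- Y. Han, J. Jiao, T. Weissman, and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics*, 48, 2020.
- J. Jiao, W. Gao, and Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. *NeurIPS*, 2018.
- J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2015.
- G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24, 1996.
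- R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.
- *Optimal sample complexity for streaming entropy estimation*. Preprint, arXiv:2612.32352, 2026.
- H. Pashayan, J. Wallman, and S. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Physical Review Letters*, 115, 2015.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.
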